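# Generic Hölder error bounds and stability in strongly monotone Generalized Nash Equilibrium Problems with nonsmooth payoff functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study generalized Nash equilibrium problems with $p\ge 2$ players, shared affine constraints $Ax\le b$, and nonsmooth losses with a strongly monotone pseudo-subdifferential. No piecewise smooth or semi-algebraic structure is assumed. For almost every $(A,b)$ and almost every linear perturbation of the losses, we prove a local Hölder error bound at every KKT point. Let $k$ be the number of active shared constraints and $d=(p-1)k$. Suppose that each loss is an arbitrary convex cost of the player's own strategy plus a coupling term with Lipschitz gradient. Then every exponent below $1/(d+1)$ is admissible if strict complementarity holds or $k=1$, and every exponent below $1/d^2$ is admissible otherwise. A Cournot game shows that the threshold $1/(d+1)$ is optimal for all $p\ge2$ and $k\geq 1$. A second example shows that no Hölder bound is generic when $A$ is kept fixed. For polyhedral private strategy sets, we deduce generic Hölder calmness of the equilibrium map without the Slater condition.

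**KEYWORDS.** Generalized Nash equilibrium problem; error bounds; Hölder metric subregularity; calmness; genericity; Macbeath regions

**AMS SUBJECT CLASSIFICATIONS.** 91A10; 49K40; 47H05; 52A22

## 1. Introduction

This paper asks which error bound can be expected in a typical generalized Nash equilibrium problem (GNEP) when the players share constraints and their losses are nonsmooth. Shared constraints usually make the equilibria non-isolated [1], so that error bounds take the place of nonsingularity in the analysis of algorithms and of stability. For smooth data, sufficient conditions for a Lipschitz error bound are given in [2–4], and the Aubin property is studied in [5]. Maréchal and Correa [6] treated nonsmooth losses. They proved a Lipschitz error bound under a coderivative condition and a positivity condition on the multipliers, and they deduced calmness under the Slater condition. They left open the duopoly in which both players are at kinks of their costs, and the case where strict complementarity fails.

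Such conditions have to be checked at each equilibrium, and they do not tell us whether an error bound usually holds. Generic results are available for smooth games [7,8] and for semi-algebraic problems [9,10]. They rest on Sard's theorem. Hölder error bounds for analytic systems [11] rest on the Łojasiewicz inequality. Neither tool applies to general convex costs. With $p$ players and $k$ active shared constraints, the KKT system has
$$d=(p-1)k$$
more unknowns than equations, and Sard's theorem is false for Lipschitz maps when $d\ge1$ [12].

We consider strongly monotone games with shared constraints $Ax\le b$ and linear perturbations $a$ of the losses. We prove that, for almost every $(a,A,b)$, a Hölder error bound holds at **every** KKT point (Theorem 4.3). Its exponent does not depend on the dimensions of the strategies or on the number of kinks. For convex own costs plus coupling terms with Lipschitz gradients, the results are as follows.

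* Every exponent $\gamma<1/(d+1)$ is admissible at strictly complementary points and at points with $k=1$. For almost every parameter, the strictly complementary points are open and dense in the KKT set (Proposition 4.4).
* Every exponent $\gamma<1/d^2$ is admissible at the remaining points.
* The threshold $1/(d+1)$ cannot be increased (Theorem 6.1). In particular, the Lipschitz error bound is not generic, even for a Cournot duopoly with convex costs and one shared resource.

For general strongly monotone games, the positive results hold with the exponents halved, and with no loss when $k=1$. The usual perturbations $(a,b)$ do not suffice. For a fixed matrix $A$, every Hölder bound can fail for almost all $(a,b)$ in an open set (Theorem 6.2). We do not know whether $1/d^2$, or the halving, is optimal.

Our substitute for Sard's theorem is a transversality estimate for monotone mappings (Theorem 3.2). Its proof adapts Macbeath regions [13] to mappings that need not be gradients. Ewald, Larman and Rogers [14] used these regions to show that the segments on a convex surface have few directions; see also [15] for related integral geometry. Counting almost critical values scale by scale is an idea of Yomdin [16]. Shifting all the players' multipliers by a common vector is the price-directed parametrization of [17]. To our knowledge, no generic error bound was previously known for shared constraints and general convex costs.

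Section 2 states the assumptions, and Section 3 proves the transversality estimate. Section 4 contains the error bounds, which are applied to stability in Section 5. Section 6 gives the two examples.

### 1.1. Some notations

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $B(z,r)$ for the open ball. Lebesgue measure is denoted by $\operatorname{vol}$, and "almost every" refers to this measure. The distance to the empty set is $+\infty$. Inequalities and minima of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$. For a set of indices $J$, $b_J$ is the corresponding subvector of $b$, and $A^J$ consists of the corresponding rows of $A$. The letter $C$ denotes a positive constant which may change from line to line.

## 2. The Generalized Nash Equilibrium Problem with shared affine constraints

There are $p\ge2$ players. Player $\nu$ chooses $x^\nu$ in a nonempty closed convex set $X^\nu\subset\mathbb R^{n_\nu}$. We put $n=\sum_\nu n_\nu$ and $X=\prod_\nu X^\nu$. As in [6], each loss $\theta^\nu:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and convex in $x^\nu$. The parameter is
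$$u=(a,A,b)\in\mathbb R^n\times\mathbb R^{m\times n}\times\mathbb R^m,\qquad A=(A_1,\dots,A_p),$$
and player $\nu$ solves
$$\min_{x^\nu\in X^\nu}\ \theta^\nu(x^\nu,x^{-\nu})-\langle a^\nu,x^\nu\rangle\quad\text{subject to}\quad Ax\le b .$$
The set of equilibria is denoted by $S(u)$.

Let $N(\cdot,X^\nu)$ be the normal cone to $X^\nu$. The pseudo-subdifferential of the game is
$$F(x)=\prod_{\nu=1}^p\big(\partial_{x^\nu}\theta^\nu(x)+N(x^\nu,X^\nu)\big)\quad(x\in X),$$
with $F(x)=\emptyset$ outside $X$. We use two assumptions.

**(H1)** There is $\mu>0$ such that $\langle v-v',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $v\in F(x)$ and $v'\in F(x')$.

**(H2)** $F=\partial f+H$, where $f$ is a proper closed convex function and $H:X\to\mathbb R^n$ is Lipschitz, with constant $L_H$.

Assumption (H1) is in force throughout. We set
$$\alpha=1\ \text{ if (H2) holds},\qquad \alpha=\tfrac12\ \text{ otherwise}.$$
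Assumption (H2) holds if $\theta^\nu(x)=f_\nu(x^\nu)+h^\nu(x)$, with $f_\nu$ convex and $\nabla_{x^\nu}h^\nu$ Lipschitz. Both assumptions hold for Cournot games with convex costs and strictly decreasing linear inverse demand.

For $\lambda=(\lambda^1,\dots,\lambda^p)\in\mathbb R^{pm}$, let $E_A\lambda=(A_\nu^\top\lambda^\nu)_\nu$. For $z=(x,\lambda)$, define
$$\Phi_u(z)=\begin{pmatrix}F(x)-a+E_A\lambda\\ \big(\min\{\lambda^\nu,\,b-Ax\}\big)_{\nu=1,\dots,p}\end{pmatrix},\qquad \Omega(u)=\Phi_u^{-1}(0).$$
The elements of $\Omega(u)$ are the KKT points, and their $x$-components belong to $S(u)$. A KKT point is *strictly complementary* if $\lambda^\nu_j>0$ for every player $\nu$ and every active constraint $j$.

**Definition 1.** The mapping $\Phi_u$ is *metrically subregular of order* $\gamma>0$ at $\bar z\in\Omega(u)$ if there exist $\varepsilon,L>0$ such that
$$\operatorname{dist}(z,\Omega(u))\le L\operatorname{dist}(0,\Phi_u(z))^\gamma\qquad\forall z\in B(\bar z,\varepsilon).\tag{1}$$

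The error bound studied in [2,3,6] corresponds to $\gamma=1$. The next lemma contains all that the proof of (1) will use about the losses.

**Lemma 2.1.** *The inverse $R=F^{-1}$ is single-valued and defined on $\mathbb R^n$, and*
$$\mu\|R(v)-R(v')\|^2\le\langle R(v)-R(v'),v-v'\rangle.\tag{2}$$
*Under (H2), any three points $x_i=R(v_i)$, $i=0,1,2$, satisfy*
$$|\langle x_2-x_0,v_1-v_0\rangle|\le(2+3L_H/\mu)\max_{i,j}\langle x_i-x_j,v_i-v_j\rangle.\tag{3}$$

**Proof.** Fix $x_0\in X$, $v_0\in F(x_0)$ and $v\in\mathbb R^n$. Take $T>\|v-v_0\|/\mu$. The game with losses $\theta^\nu-\langle v^\nu,\cdot\rangle$ and strategy sets $\{x^\nu\in X^\nu:\|x^\nu-x_0^\nu\|\le T\}$ has a Nash equilibrium $x$ by [18]. Hence some $v'\in F(x)$ satisfies $\langle v'-v,x_0-x\rangle\ge0$. By (H1), $\mu\|x-x_0\|^2\le\langle v-v_0,x-x_0\rangle$. The truncation is therefore inactive, and $v\in F(x)$. Uniqueness and (2) follow from (H1).

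Let $q$ be the maximum in (3). Put $g_i=v_i-H(x_i)\in\partial f(x_i)$ and
$$D_{ij}=f(x_i)-f(x_j)-\langle g_j,x_i-x_j\rangle\ge0.$$
We have $D_{ij}+D_{ji}=\langle g_i-g_j,x_i-x_j\rangle\le(1+L_H/\mu)q$, and
$$\langle g_1-g_0,x_2-x_0\rangle=D_{20}+D_{01}-D_{21}.$$
Since $|\langle H(x_1)-H(x_0),x_2-x_0\rangle|\le (L_H/\mu)q$, we obtain (3). □

In particular, $R$ is Lipschitz, and $F$ and $\Phi_u$ have closed graphs.

## 3. Macbeath regions and transversality for monotone mappings

In this section $G:\mathbb R^N\to\mathbb R^N$ is a mapping, and
$$q(w,w')=\langle G(w)-G(w'),w-w'\rangle .$$
We assume that, for some $\sigma\ge1$ and all $w,w'$,
$$\|G(w)-G(w')\|^2\le\sigma\, q(w,w').\tag{4}$$
Thus $G$ is monotone and $\sigma$-Lipschitz. Here we may always take $\alpha=1/2$, and we may take $\alpha=1$ if all $w_0,w_1,w_2$ satisfy
$$|\langle G(w_2)-G(w_0),w_1-w_0\rangle|\le\sigma\max_{i,j}q(w_i,w_j).\tag{5}$$

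**Definition 2.** Fix $\Lambda\ge1$ and $\rho\in(0,1]$. For $c,y\in\mathbb R^N$, put
$$O_c(y)=G(c+y)-G(c-y),\qquad Q_c(y)=\langle O_c(y),y\rangle=\tfrac12q(c+y,c-y).$$
The *Macbeath region* of $G$ at $c$ is
$$K(c)=\operatorname{conv}\{y:\ \|y\|\le\Lambda,\ Q_c(y)\le\rho\}.$$

This set is compact, convex and symmetric about the origin. By Carathéodory's theorem, $K$ has a closed graph, so $c\mapsto\operatorname{vol}K(c)$ is a Borel function. The following lemma shows that $G$ is almost flat on these regions and that they vary slowly with $c$.

**Lemma 3.1.**

1. *$K(c)$ contains $B\big(0,\sqrt{\rho/(2\sigma)}\big)$.*
2. *If $y,y'\in\frac12K(c)$, then $q(c+y,c+y')\le6\rho$.*
3. *If $c'\in c+\frac1{48}K(c)$, then $K(c)\subset12K(c')$ and $K(c')\subset12K(c)$.*

**Proof.** The first assertion follows from $Q_c(y)\le2\sigma\|y\|^2$.

Write $O=O_c$ and $Q=Q_c$. The mapping $O$ is odd and monotone. Applying monotonicity to the pairs $(y,y')$ and $(y,-y')$ gives
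$$|\langle O(y),y'\rangle+\langle O(y'),y\rangle|\le Q(y)+Q(y').\tag{6}$$
Let $y=\frac12\sum_i\beta_iy_i$, where $\beta_i\ge0$, $\sum_i\beta_i=1$ and $Q(y_i)\le\rho$. Then
$$0\le\sum_i\beta_i\langle O(y_i)-O(y),y_i-y\rangle=\sum_i\beta_iQ(y_i)-\frac12\sum_{i,j}\beta_i\beta_j\langle O(y_i),y_j\rangle-Q(y).$$
By (6), the double sum is at least $-\rho$. Hence $Q\le3\rho/2$ on $\frac12K(c)$. For $y,y'\in\frac12K(c)$, inequality (6) now gives
$$q(c+y,c+y')+q(c-y,c-y')=\langle O(y)-O(y'),y-y'\rangle\le2Q(y)+2Q(y')\le6\rho .$$
Both terms on the left are nonnegative, which proves the second assertion.

Suppose that $c'\in c+\frac14K(c)$ and $y\in\frac14K(c)$. Then $c'\pm y\in c+\frac12K(c)$, so $Q_{c'}(y)\le3\rho$. Monotonicity gives $Q_{c'}(y/3)\le Q_{c'}(y)/3\le\rho$. Thus $K(c)\subset12K(c')$. If moreover $c'\in c+\frac1{48}K(c)$, this inclusion shows that $c\in c'+\frac14K(c')$, and we can exchange the roles of $c$ and $c'$. □

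Let $k\ge1$, $w_0\in\mathbb R^N$ and $0<\rho\le h\le1$. We denote by $\mathcal F(w_0,h,\rho)$ the set of pairs $(M,b)\in\mathbb R^{k\times N}\times\mathbb R^k$ with $\|M\|\le\Lambda$ for which there exist $w\in\mathbb R^N$ and $t\in\mathbb R^k$ such that
$$\|w-w_0\|\le h,\qquad\|t\|=h,\qquad\|b+MG(w)\|\le\rho,\qquad q(w,w+M^\top t)\le\rho h.\tag{7}$$
This set is compact. Condition (7) says that $w$ almost solves $b+MG(w)=0$, and that $G$ is almost flat in a direction belonging to the row space of $M$.

**Theorem 3.2.** *There is a constant $C$, depending only on $N,k,\sigma,\Lambda$, such that*
$$\operatorname{vol}\mathcal F(w_0,h,\rho)\le C\rho^\alpha h^{k-1}.$$

**Proof.** The mapping $h^{-1}G(w_0+h\,\cdot)$ satisfies the same assumptions as $G$, and this rescaling replaces $(b,\rho)$ by $(b/h,\rho/h)$. Since $h^k(\rho/h)^\alpha\le\rho^\alpha h^{k-1}$, it suffices to treat $w_0=0$ and $h=1$. Put $\delta=\sqrt\rho$.

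Let $(M,b)\in\mathcal F(0,1,\rho)$, with $w,t$ as in (7). Set $y_0=\frac12M^\top t$ and $c=w+y_0$. Then $Q_c(y_0)\le\rho/2$, so $y_0\in K(c)$. By monotonicity along the segment $[c-y_0,c+y_0]$,
$$0\le q(c,w)=\langle G(c)-G(w),y_0\rangle\le\rho/2 .$$
Together with (4) and (7), this yields
$$\|b+MG(c)\|\le C\delta,\qquad|\langle t,b+MG(c)\rangle|\le2\rho.\tag{8}$$

Take any $c'\in c+\frac1{48}K(c)$ and any unit vector $\xi\in\mathbb R^k$ with $\|\xi-t\|\le\delta$. We claim that, for a constant $C_1$,
$$M^\top\xi\in C_1K(c'),\qquad\|b+MG(c')\|\le C_1\delta,\qquad|\langle\xi,b+MG(c')\rangle|\le C_1\rho^\alpha.\tag{9}$$

The first relation follows from $M^\top\xi=2y_0+M^\top(\xi-t)$ and Lemma 3.1(1),(3). The second follows from (8), (4) and $q(c,c')\le6\rho$. It implies the third when $\alpha=1/2$.

When $\alpha=1$, apply (5) to the points $c$, $c+y_0/2$ and $c'$, which lie in $c+\frac12K(c)$. We obtain
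$$|\langle t,MG(c')-MG(c)\rangle|=4|\langle y_0/2,G(c')-G(c)\rangle|\le24\sigma\rho .$$
By (8), $|\langle t,b+MG(c')\rangle|\le C\rho$. Replacing $t$ by $\xi$ changes this quantity by at most $C\delta^2=C\rho$. This proves (9).

For arbitrary $(M,b)$ with $\|M\|\le\Lambda$, define
$$\mathcal I(M,b)=\int_{\|c'\|\le1+\Lambda}\int_{S^{k-1}}\frac{\mathbb 1\{\text{(9) holds}\}}{\operatorname{vol}K(c')}\,d\xi\,dc',$$
where $d\xi$ is surface measure, or counting measure if $k=1$. The points $c'$ considered above satisfy $\|c'\|\le1+\Lambda$ and $\operatorname{vol}K(c')\le12^N\operatorname{vol}K(c)$, and they fill a set of volume $48^{-N}\operatorname{vol}K(c)$. Therefore
$$\mathcal I(M,b)\ge C^{-1}\delta^{k-1}\qquad\text{on }\mathcal F(0,1,\rho).\tag{10}$$

We now integrate $\mathcal I$ in the other order. Fix $c'$ and $\xi$. For each $M$, the last two conditions in (9) confine $b$ to a set of volume at most $C\delta^{k-1}\rho^\alpha$. After an orthogonal change of coordinates in $\mathbb R^k$, the first condition says that the first row of $M$ belongs to $C_1K(c')$. The other rows are bounded, so these matrices form a set of volume at most $C\operatorname{vol}K(c')$. By Tonelli's theorem,
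$$\iint\mathcal I(M,b)\,dM\,db\le C\delta^{k-1}\rho^\alpha .$$
Comparison with (10) completes the proof. □

## 4. Metric subregularity properties for almost every parameter

We first eliminate the primal variable. Put
$$x_u(\lambda)=R(a-E_A\lambda),\qquad s_u(\lambda)=b-Ax_u(\lambda).$$
Let $J\subset\{1,\dots,m\}$ have $k$ elements. We identify $\mathbb R^{pk}$ with the multipliers such that $\lambda_j^\nu=0$ for $j\notin J$. For $t\in\mathbb R^k$, we write $\lambda\oplus t=(\lambda^\nu+t)_\nu$. Define
$$P_J(u,\rho)=\{\lambda\in\mathbb R^{pk}_+:\ \|s_u(\lambda)_J\|\le\rho,\ \ s_u(\lambda)_j\ge-\rho\ \text{ for }j\notin J\}.$$
If $\lambda\in P_J(u,0)$, then $(x_u(\lambda),\lambda)\in\Omega(u)$.

We consider two sets of bad parameters.

* $\mathcal A_J(T,r,\rho)$ is the set of $u$ for which some $\lambda\in\mathbb R^{pk}$ satisfies $\|\lambda\|\le T$, $\|s_u(\lambda)_J\|\le\rho$, and $s_u(\lambda\oplus t)_J\ne0$ for all $\|t\|\le r$.
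* $\mathcal B_J(T,r,\rho)$ is the set of $u$ for which some $\lambda\in P_J(u,\rho)$ satisfies $\|\lambda\|\le T$ and $\operatorname{dist}(\lambda,P_J(u,0))>2\sqrt p\,r$.

Each is a projection of the intersection of a closed set and an open set. Hence both are $\sigma$-compact. They increase with $T$ and $\rho$, and decrease with $r$.

We measure them along a special family of perturbations. Let $k\ge1$, and fix $a_0\in\mathbb R^n$ and $D=(D_1,\dots,D_p)\in\mathbb R^{m\times n}$. Let $\mathcal M$ be the set of $M=(M_1,\dots,M_p)\in\mathbb R^{k\times pk}$ such that $\|M_\nu-I_k\|\le1/2$ for all $\nu$. For $M\in\mathcal M$ and $\tau\in[0,1]^k$, define $u(M,\tau,b)=(a,A,b)$ by
$$A_\nu^J=M_\nu D_\nu^J,\qquad A^{J^c}=D^{J^c},\qquad a=a_0+(A^J)^\top\tau .\tag{11}$$

**Lemma 4.1.** *Let $d=(p-1)k$ and $T\ge1$, and let $b$ range over $[-T,T]^m$. There is a constant $C$ such that, whenever $0<\rho\le h\le r\le1$,*
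$$\operatorname{vol}\{(M,b):u(M,\tau,b)\in\mathcal A_J(T,r,\rho)\}\le C\frac{\rho^\alpha}{r^{d+1}}\quad\text{for every }\tau\in[0,1]^k,\tag{12}$$
$$\operatorname{vol}\{(M,\tau,b):u(M,\tau,b)\in\mathcal B_J(T,r,\rho)\}\le C\Big(\frac{\rho^\alpha}{r^{d+1}}+\frac{\rho^\alpha}{h^{d}}+\frac h{r^d}\Big).\tag{13}$$
*The constant depends on the losses only through $\mu$ and, if $\alpha=1$, through $L_H$.*

**Proof.** *Change of variables.* For $w\in\mathbb R^{pk}$, put
$$Ew=\big((D_\nu^J)^\top w^\nu\big)_\nu,\qquad G(w)=-E^\top R(a_0-Ew).$$
If $v_i=a_0-Ew_i$ and $x_i=R(v_i)$, then
$$\langle G(w_2)-G(w_0),w_1-w_0\rangle=\langle x_2-x_0,v_1-v_0\rangle.$$
By Lemma 2.1, $G$ satisfies (4), and it satisfies (5) under (H2). The mapping $G$ does not depend on $(M,\tau,b)$. We use Section 3 with $N=pk$ and $\Lambda=2\sqrt p$.

Substitute $w^\nu=M_\nu^\top(\lambda^\nu-\tau)$. This substitution and its inverse are $2$-Lipschitz. It maps $\{\|\lambda\|\le T\}$ into a fixed ball $W$, and it maps $\lambda\oplus t$ to $w+M^\top t$. Moreover,
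$$x_u(\lambda)=R(a_0-Ew),\qquad s_u(\lambda)_J=b_J+MG(w).$$
Define $y\in\mathbb R^m$ and $\psi:\mathbb R^{pk}\to\mathbb R^m$ by
$$y_j=\tau_j,\quad\psi_j(w)=-\min_\nu\,(M_\nu^{-\top}w^\nu)_j\qquad(j\in J),$$
$$y_j=b_j,\quad\psi_j(w)=\big(D\,R(a_0-Ew)\big)_j\qquad(j\notin J).$$
The parameters are now $(M,b_J,y)$. The function $\psi$ depends only on $M$ and is uniformly Lipschitz. The condition $\lambda\in P_J(u,0)$ becomes
$$b_J+MG(w)=0,\qquad\psi(w)\le y,\tag{14}$$
and $\lambda\in P_J(u,\rho)$ implies $\psi(w)\le y+\rho\mathbf1$. For each $\eta\in(0,1]$, fix an $\eta$-net $W_\eta$ of $W$ with at most $C\eta^{-pk}$ points.

*Proof of (12).* Let $w\in W$ satisfy $\|b_J+MG(w)\|\le\rho$, and let $\rho\le\eta\le1$. Suppose that $t\mapsto b_J+MG(w+M^\top t)$ has no zero with $\|t\|\le\eta$. By Brouwer's theorem, there is $t$ with $\|t\|=\eta$ and $\langle b_J+MG(w+M^\top t),t\rangle<0$. Then $q(w,w+M^\top t)\le\rho\eta$. Consequently,
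$$(M,b_J)\in\mathcal F(w_0,\eta,\rho)\quad\text{for some }w_0\in W_\eta\text{ with }\|w-w_0\|\le\eta.\tag{15}$$
Take $\eta=r$. Theorem 3.2 bounds the left side of (12) by $Cr^{-pk}\rho^\alpha r^{k-1}=C\rho^\alpha r^{-d-1}$.

*Proof of (13).* By (12), it suffices to consider parameters in $\mathcal B_J\setminus\mathcal A_J$. Let $\lambda$ be as in the definition of $\mathcal B_J$, and let $w$ correspond to it. Choose $t$ of least norm $\ell$ such that $w'=w+M^\top t$ solves the equation in (14). Then $\ell\le r$. Since $\lambda\oplus t$ is within $\sqrt p\,r$ of $\lambda$, it does not belong to $P_J(u,0)$. Hence $\psi_j(w')>y_j$ for some $j$.

Suppose first that $\ell>h$. Choose $\eta=2^ih$, $i\ge0$, with $\eta<\ell\le2\eta$. Then (15) holds. Since $\psi_j(w)\le y_j+\rho$ and $\psi_j(w')>y_j$, we also have
$$|y_j-\psi_j(w_0)|\le C\eta .$$
For fixed $\eta$, $w_0$ and $j$, these two conditions define a set of parameters of volume at most $C\rho^\alpha\eta^{k-1}\eta$. Summing over $w_0$ and $j$ gives $C\rho^\alpha\eta^{-d}$. As $d\ge1$, summing over $i$ gives $C\rho^\alpha h^{-d}$.

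Suppose now that $\ell\le h$. Then $\psi(w')\le y+C_2h\mathbf1$ for a constant $C_2$. The point $w'$ lies in one of a fixed family of at most $Cr^{-pk}$ closed balls $V$ of radius $r/4$. Put
$$Y=\psi\big(\{w''\in V:\ b_J+MG(w'')=0\}\big)+\mathbb R^m_+ .$$
This set depends only on $(V,M,b_J)$. Every point of $V$ corresponds to a multiplier within $(\sqrt p+1)r\le2\sqrt p\,r$ of $\lambda$. Therefore
$$y\notin Y,\qquad y+C_2h\mathbf1\in Y .$$
Since $Y+\mathbb R_+^m=Y$, such points $y$ meet each line parallel to $\mathbf1$ in an interval of length at most $Ch$. As $y$ is bounded, they form a set of volume at most $Ch$. Moreover, $Y$ is empty unless $b_J\in-MG(V)$, and this set has volume at most $Cr^k$. Summing over $V$ gives $Cr^{-pk}r^kh=Chr^{-d}$. □

**Lemma 4.2.** *Let $|J|=k\ge1$. In each statement below, the conclusion holds for all $T$, all $\gamma>0$ in the indicated range, and all sufficiently small $\rho>0$.*

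1. *For every $a$ and almost every $(A,b)$: $u\notin\mathcal A_J(T,\rho^\gamma,\rho)$ if $\gamma<\alpha/((p-1)k+1)$.*
2. *If $m=1$, then for every $(a,A)$ and almost every $b$: $u\notin\mathcal B_J(T,\rho^\gamma,\rho)$ if $\gamma<1/p$.*
3. *If $m\ge2$, then for almost every $u$: $u\notin\mathcal B_J(T,\rho^\gamma,\rho)$ if $\gamma<\alpha/((p-1)m)^2$.*

*In each case the exceptional parameters are contained in a Borel null set.*

**Proof.** Fix an integer $T$ and a rational $\gamma'$ in the indicated range. Put $r_i=2^{-i}$ and $\rho_i=r_i^{1/\gamma'}$. Let $\mathcal N$ be the Borel set of those $u$, with $b\in[-T,T]^m$, which belong to the bad set with arguments $(T,r_i,\rho_i)$ for infinitely many $i$. If $\gamma<\gamma'$ and $\rho_{i+1}<\rho\le\rho_i$, then $\rho^\gamma\ge r_i$ for large $i$. By monotonicity of the bad sets, it suffices to show that $\mathcal N$, or its relevant section, is null.

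(1) Take $a_0=a$ and $\tau=0$. The bounds (12) are summable in $i$. By the Borel–Cantelli lemma, for every $D$ the set $\{(M,b):u(M,0,b)\in\mathcal N\}$ is null. By Tonelli's theorem, there is $M$ for which the corresponding set of $(D,b)$ is null. For this $M$, the map $(D,b)\mapsto(A,b)$ given by (11) is a linear isomorphism.

(2) Cover $\{\lambda\in\mathbb R^p_+:\|\lambda\|\le T\}$ by at most $Cr^{-p}$ closed cubes $V\subset\mathbb R^p_+$ of side $r$. Each set $Ax_u(V)$ is a compact interval which does not depend on $b$. If $u\in\mathcal B_J(T,r,\rho)$, then $b$ lies outside one of these intervals and within $\rho$ of it. Such $b$ form a set of measure at most $C\rho r^{-p}$, and the Borel–Cantelli lemma applies.

(3) Put $\bar d=(p-1)m$, so that $\bar d\ge d$ and $\bar d^{\,2}\ge\bar d+1$. Choose $e>\bar d$ with $\alpha/\gamma'>e\bar d$, and put $h_i=r_i^e$. Then $\rho_i\le h_i\le r_i$, and each term in (13) is bounded by a positive power of $r_i$. We conclude as in (1), because $(a_0,D,b)\mapsto u$ is a linear isomorphism for fixed $(M,\tau)$. □

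We can now prove the main result.

**Theorem 4.3.** *Assume (H1). Let $\alpha=1$ if (H2) holds, and $\alpha=1/2$ otherwise. For a KKT point $\bar z$, let $k$ be the number of active shared constraints, and put $d=(p-1)k$.*

1. *For every $a$ and almost every $(A,b)$, the mapping $\Phi_u$ is metrically subregular of every order $\gamma<\alpha/(d+1)$ at every strictly complementary KKT point.*
2. *For every $(a,A)$ and almost every $b$, it is metrically subregular of every order $\gamma<1/p$ at every KKT point with $k\le1$.*
3. *For almost every $(a,A,b)$, it is metrically subregular of every order $\gamma<\alpha/d^2$ at every KKT point with $k\ge2$.*

*For almost every $u$, the three conclusions hold together.*

**Proof.** For $I\subset\{1,\dots,m\}$, let $u_I=(a,A^I,b_I)$ be the parameter of the game which keeps only the constraints in $I$. Take $u$ such that the relevant part of Lemma 4.2 holds for all $u_I$ to which it applies and all nonempty $J\subset I$.

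Let $\bar z\in\Omega(u)$ have active set $I$. Let $z=(x,\lambda)$ be close to $\bar z$, and put $\rho=\operatorname{dist}(0,\Phi_u(z))$. Inequality (1) is immediate if $\rho=0$ or if $\rho$ is bounded away from zero. We may therefore suppose that $\rho$ is positive and small.

The set $J=\{j:(b-Ax)_j\le\rho\}$ is contained in $I$. We have $b-Ax\ge-\rho\mathbf1$ and $\lambda\ge-\rho\mathbf1$, and $|\lambda_j^\nu|\le\rho$ for $j\notin J$. Define $\tilde\lambda_j^\nu=\max\{\lambda_j^\nu,0\}$ for $j\in J$, and $\tilde\lambda_j^\nu=0$ otherwise. Since $x=R(a-E_A\lambda+e)$ for some $\|e\|\le\rho$, we obtain
$$\|\tilde\lambda-\lambda\|+\|x_u(\tilde\lambda)-x\|\le C\rho,\qquad\tilde\lambda\in P_J(u_I,C\rho).$$

We claim that some $\hat\lambda\in P_J(u_I,0)$ satisfies $\|\hat\lambda-\tilde\lambda\|\le C\rho^\gamma$. If $J=\emptyset$, then $P_J(u_I,C\rho)=P_J(u_I,0)$ for small $\rho$, and the claim is clear. Suppose that $J\neq\emptyset$. In cases (2) and (3), the claim is Lemma 4.2(2),(3). In case (1), strict complementarity forces $J=I$. Lemma 4.2(1) then gives $t$ with $\|t\|\le C\rho^\gamma$ and $s_u(\tilde\lambda\oplus t)_I=0$. The vector $\hat\lambda=\tilde\lambda\oplus t$ is positive on $I$ because it is close to $\bar\lambda$. This proves the claim.

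The point $\hat z=(x_u(\hat\lambda),\hat\lambda)$ satisfies $\|\hat z-z\|\le C\rho^\gamma$. It is close to $\bar z$, so the constraints outside $I$ hold strictly at $\hat z$. Hence $\hat z\in\Omega(u)$. □

The next proposition shows that the first case covers most KKT points.

**Proposition 4.4.** *Under (H1), for almost every $u$, the strictly complementary points form a relatively open and dense subset of $\Omega(u)$.*

**Proof.** Openness is clear. Fix $J$, and call $\lambda\in P_J(u,0)$ *strict* if all its entries with $j\in J$ are positive and $s_u(\lambda)_j>0$ for $j\notin J$. Let $V\subset\mathbb R^{p|J|}$ be a closed ball with rational centre and rational radius $\varepsilon$, and let $V'$ be the concentric closed ball of radius $2\varepsilon$. Let $\mathcal N$ be the Borel set of those $u$ for which $P_J(u,0)$ meets $V$ but has no strict point in $V'$.

Put $u_s=(a+s(A^J)^\top\mathbf1,\ A,\ b+s\mathbf1_{J^c})$, where $\mathbf 1_{J^c}$ is the indicator vector of $J^c$. If $\lambda\in P_J(u,0)$ and $s>0$, then $\lambda\oplus s\mathbf1$ is a strict point of $P_J(u_s,0)$. Thus $u\in\mathcal N$ implies $u_s\notin\mathcal N$ for $0<s\le\varepsilon/\sqrt{pm}$. For fixed $A$, the section of $\mathcal N$ is therefore empty or meets each line of a fixed direction in a countable set. Hence $\mathcal N$ is null. Removing these sets for all $J$ and $V$ proves density. □

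## 5. Application to stability in the GNEP

Put
$$\gamma_k=\frac1p\quad(k\le1),\qquad\gamma_k=\frac{\alpha}{(p-1)^2k^2}\quad(k\ge2).$$
This sequence is nonincreasing.

An error bound at one parameter controls perturbations in all directions. Indeed, suppose that the KKT points of a perturbed game near $\bar z$ have residual $O(\delta)$ in the unperturbed system, as under assumption (37) of [6]. Then (1) places them within $O(\delta^\gamma)$ of $\Omega(u)$.

We now pass to the primal problem. The compactness argument is that of [6, Proposition 5.5], but a generic matrix $A$ makes the Slater condition unnecessary.

**Theorem 5.1.** *Assume (H1), and let the sets $X^\nu$ be polyhedral. Almost every $\bar u$ has the following property. Let $W\subset\mathbb R^n$ be compact, and suppose that at most $k$ shared constraints are active at each point of $S(\bar u)\cap W$. Then, for every $\gamma\in(0,\gamma_k)$, there exist $\varepsilon,L>0$ such that*
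$$\operatorname{dist}(x,S(\bar u))\le L\|u-\bar u\|^\gamma\qquad\forall u\in B(\bar u,\varepsilon),\quad\forall x\in S(u)\cap W .$$

**Proof.** Write $X^\nu=\{x^\nu:\Gamma_\nu x^\nu\le g_\nu\}$. Each minor of the matrix obtained by stacking $\Gamma_\nu$ and $A_\nu$ is a polynomial in $A$. Take $\bar u=(\bar a,\bar A,\bar b)$ such that the conclusions of Theorem 4.3 hold, and such that none of these polynomials vanishes at $\bar A$ unless it vanishes identically. Any family of rows which is linearly independent for some $A$ is then independent at $\bar A$, and hence uniformly independent near $\bar A$.

If the assertion fails, there are $u_i=(a_i,A_{(i)},b_i)\to\bar u$ and $x_i\in S(u_i)\cap W$ such that
$$\operatorname{dist}(x_i,S(\bar u))>i\,\|u_i-\bar u\|^\gamma.\tag{16}$$
Since the constraints are polyhedral, there is $v_i^\nu\in\partial_{x^\nu}\theta^\nu(x_i)$ such that $a_i^\nu-v_i^\nu$ is a nonnegative combination of active rows. By Carathéodory's theorem, these rows can be chosen linearly independent. The vectors $v_i^\nu$ are bounded because $\theta^\nu$ is locally Lipschitz. We therefore obtain bounded multipliers $\lambda_i$ with $z_i=(x_i,\lambda_i)\in\Omega(u_i)$.

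It follows that $\operatorname{dist}(0,\Phi_{\bar u}(z_i))\le C\|u_i-\bar u\|$. A subsequence of $(z_i)$ converges to a point $\bar z\in\Omega(\bar u)$ with $\bar x\in W$. Theorem 4.3 at $\bar z$ gives, along this subsequence,
$$\operatorname{dist}(x_i,S(\bar u))\le\operatorname{dist}(z_i,\Omega(\bar u))\le C\|u_i-\bar u\|^\gamma .$$
This contradicts (16). □

If $X$ is bounded, we may take $W=X$ and $k=m$. The estimate then applies to all the perturbed equilibria.

## 6. A family of Cournot games and an example with a fixed constraint matrix

Consider $p\ge2$ firms, each selling $m\ge1$ products. Let $X^\nu=[0,1]^m$ and
$$\theta^\nu(x)=\sum_{j=1}^m\Big(c(x_j^\nu)+x_j^\nu\sum_{\nu'=1}^px_j^{\nu'}\Big),\qquad c(s)=\sum_{l\ge1}\frac{1}{l^22^{l}}\sum_{i=0}^{2^l-1}\max\{s-i2^{-l},0\}.\tag{17}$$
The vector $a$ contains the intercepts of the linear inverse demands, net of unit costs.

The cost $c$ is convex, nondecreasing and Lipschitz. It is differentiable at every non-dyadic point. At each point of $2^{-l}\mathbb Z\cap(0,1)$, its subdifferential is an interval of length at least $l^{-2}2^{-l}$.

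Let $f$ be the sum of the costs and of the indicator function of $X$, and put $H(x)_j^\nu=x_j^\nu+\sum_{\nu'}x_j^{\nu'}$. Then $F=\partial f+H$, so (H1) and (H2) hold.

**Theorem 6.1.** *Consider the game (17), and put $d=(p-1)m$. There is a nonempty open set of parameters such that, for almost every $u$ in it, some strictly complementary KKT point $\bar z$ with $m$ active constraints has the following property: $\Phi_u$ is metrically subregular at $\bar z$ of every order $\gamma<1/(d+1)$, and of no order $\gamma>1/(d+1)$.*

We use Khintchine's flatness theorem (see [19]). It states that there is a constant $\omega_N$ such that every compact convex set $Z\subset\mathbb R^N$ without integer points satisfies
$$\max_Z\langle y,\cdot\rangle-\min_Z\langle y,\cdot\rangle\le\omega_N$$
for some $y\in\mathbb Z^N\setminus\{0\}$.

**Proof.** *Choice of the KKT point.* Take $u$ in a small neighbourhood of the parameter $a=a_*\mathbf1$, $A=(I_m,\dots,I_m)$, $b=(p/2)\mathbf1$, where $a_*$ is large. Then each $A_\nu$ is invertible, and
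$$\lambda^\nu=A_\nu^{-\top}(a-v-H(x))^\nu>0\qquad\forall x\in(0,1)^n,\ \forall v\in\partial f(x).\tag{18}$$
The affine space $\{Ax=b\}$ meets $(0,1)^n$, and no coordinate is constant on it. Choose any point $\bar x$ of this intersection which has no dyadic coordinate. Formula (18) gives a strictly complementary KKT point $\bar z$. The positive assertion follows from Theorem 4.3(1).

*Generic conditions.* Since $n=pm$, we can write $x=(x',x'')\in\mathbb R^{d+1}\times\mathbb R^{m-1}$, and correspondingly $A=(A',A'')$. For almost every $A$, the range of $A''$ is $\xi^\perp$ for a unit vector $\xi\in\mathbb R^m$. When $m=1$, we take $\xi=1$. Put $\zeta=(A')^\top\xi$.

For $y\in\mathbb Z^{d+1}\setminus\{0\}$, the directions $\zeta$ with $\operatorname{dist}(y,\mathbb R\zeta)<\|y\|^{-e}$ have spherical measure $O(\|y\|^{-d(1+e)})$. This is summable over $y$ when $e>1/d$. For fixed $A''$, the map $A'\mapsto\zeta$ is linear and onto. Hence almost every $A$ satisfies $\zeta\ne0$ and
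$$\inf_{y\in\mathbb Z^{d+1}\setminus\{0\}}\|y\|^e\operatorname{dist}(y,\mathbb R\zeta)>0\qquad\forall e>1/d.\tag{19}$$
For such $A$, almost every $b$ satisfies
$$\langle\xi,b\rangle\ne\langle\zeta,x'\rangle\quad\text{for every }x'\text{ with dyadic coordinates}.\tag{20}$$

*Approximate solutions at kinks.* Fix $\beta\in(0,d)$. We claim that, for large $T$, every translate of
$$\{w\in\mathbb R^{d+1}:\ \|w\|\le T,\ |\langle\zeta,w\rangle|\le T^{-\beta}\}$$
contains an integer point. Otherwise, the flatness theorem gives a nonzero integer vector $y$ with $\operatorname{dist}(y,\mathbb R\zeta)\le C/T$ and $\|y\|\le CT^\beta$. For large $T$, this contradicts (19) with $1/d<e<1/\beta$.

Apply the claim with $T=2^l/l$ to the translate centred at $2^l\bar x'$. We obtain $x'_l\in2^{-l}\mathbb Z^{d+1}$ such that
$$\|x'_l-\bar x'\|\le1/l,\qquad|\langle\zeta,x'_l-\bar x'\rangle|\le l^\beta2^{-l(1+\beta)}.$$
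Since $A''$ is an isomorphism onto $\xi^\perp$, there are $x''_l\to\bar x''$ with
$$Ax_l-b=\langle\zeta,x'_l-\bar x'\rangle\,\xi .$$

Choose $v_l\in\partial f(x_l)$ so that each coordinate is the midpoint of the corresponding subdifferential of $c$. Define $\lambda_l$ by (18), and put $z_l=(x_l,\lambda_l)$. Since $f$ is differentiable at $\bar x$, we have $z_l\to\bar z$. For large $l$,
$$\operatorname{dist}(0,\Phi_u(z_l))\le\sqrt p\,l^\beta2^{-l(1+\beta)}.\tag{21}$$

*Distance to the KKT set.* Let $\varepsilon>0$ be a small constant. Suppose that $l$ is large and that $z=(x,\lambda)\in\Omega(u)$ satisfies $\|z-z_l\|<\varepsilon l^{-2}2^{-l}$. The vector $v=a-H(x)-E_A\lambda\in\partial f(x)$ then satisfies $\|v-v_l\|<\frac12l^{-2}2^{-l}$. Its first $d+1$ coordinates lie in the interiors of the subdifferentials of $c$ at the coordinates of $x_l'$. By monotonicity, $x'=x'_l$.

Since $\lambda>0$, we also have $Ax=b$. Thus $\langle\xi,b\rangle=\langle\zeta,x'_l\rangle$, contrary to (20). We conclude that
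$$\operatorname{dist}(z_l,\Omega(u))\ge\varepsilon l^{-2}2^{-l}.$$
If $\gamma>1/(d+1)$, choose $\beta<d$ with $\gamma(1+\beta)>1$. The last inequality and (21) contradict (1). □

For $p=2$ and $m=1$, this is a Cournot duopoly with one shared resource, and the threshold is $1/2$. Both costs are differentiable at $\bar x$. The obstruction comes from nearby points at which both firms are at kinks, which is the configuration left aside in [6, Section 6].

With one shared constraint, Theorem 4.3 requires only a generic $b$. The last result shows that, with two constraints, perturbing $a$ and $b$ is no longer enough.

**Theorem 6.2.** *Let $p=4$, $m=2$, $X^\nu=\mathbb R^2$ and $A=\frac12(I_2,I_2,I_2,I_2)$. There is a strongly convex $C^1$ function $f:\mathbb R^8\to\mathbb R$ such that the game with $\theta^\nu=f$ for all $\nu$, which satisfies (H1) and (H2), has the following property. For every $a>2\cdot\mathbf1$ and almost every $b\in(0,1)^2$, there is a strictly complementary KKT point at which $\Phi_u$ is not metrically subregular of any order $\gamma>0$.*

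**Proof.** The construction is given in Appendix 1. □

## 7. Conclusion

For strongly monotone games with shared affine constraints, Hölder error bounds hold at all KKT points for almost all parameters, whatever the number and position of the kinks. Under (H2), the generic threshold is exactly $1/(d+1)$ at strictly complementary points and at points with one active constraint. With several constraints, the constraint matrix must in general be among the perturbed data.

Several questions remain open. At points with $k\ge2$ which violate strict complementarity, we have proved the threshold $1/d^2$ under (H2), but not that it is the best one. We have also not settled the endpoint $\gamma=1/(d+1)$, or whether the factor $1/2$ is needed without (H2). Nonlinear shared constraints and nonmonotone games are not covered.

## Appendix 1. Proof of Theorem 6.2

Since $AA^\top=I_2$, we can use orthonormal coordinates $v=(\omega,t)\in\mathbb R^6\times\mathbb R^2$ with $t=Av$. We construct the conjugate $\Psi=f^*$. The nested balls in the first step follow the idea of the singular maps of Whitney [12] and Kaufman [20]. Here the map must also be a partial gradient of a convex function.

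**Step 1: a convex function whose partial gradient has a thin, almost dense range.** We claim that, for every $\rho>0$, there is a smooth convex function $\psi_\rho$ on $\mathbb R^6\times B(0,3)$ with these properties:

* its $C^2$ norm on $B(0,3)\subset\mathbb R^8$ is bounded independently of $\rho$;
* the range of $\nabla_t\psi_\rho$ lies in a finite union of segments;
* every point of $[0,1]^2$ is within $\rho$ of $\nabla_t\psi_\rho(\omega,0)$ for some $\|\omega\|\le1/2$.

Choose an integer $N_0$ so large that an open ball of radius $1/2$ in $\mathbb R^6$ contains $N_0^4$ disjoint closed balls of radius $1/N_0$. This is possible because $6>4$. Start with the ball of radius $1/2$ centred at the origin, at level $0$. Inside the concentric half of each ball of level $i-1$, place $N_0^4$ disjoint closed balls of level $i$ and radius $\delta_i=N_0^{-i}/2$. Label these balls bijectively by the vectors
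$$g\in N_0^{-2i}\{0,\dots,N_0^2-1\}^2 .$$
Thus $0\le g_1,g_2\le4N_0^2\delta_i^2$.

Let $\chi:\mathbb R\to\mathbb R$ be smooth and convex, with $\chi(s)=0$ for $s\le-1$ and $\chi(s)=s$ for $s\ge1$. Choose smooth functions $\eta_1,\eta_2:\mathbb R^6\to[-4,4]$ such that:

* $\eta_1=4$ on $B(0,3/4)$ and $\eta_1=-4$ outside $B(0,1)$;
* $\eta_2=4$ on $B(0,1/2)$ and $\eta_2=-4$ outside $B(0,3/4)$.

To a ball with centre $\omega_0$, radius $\delta$ and label $g$, associate the function
$$\sum_{j=1}^2g_j\,\chi\Big(t_j+\eta_j\Big(\frac{\omega-\omega_0}{\delta}\Big)\Big),\qquad\|t\|<3.\tag{A1}$$
It vanishes when $\omega$ is outside the ball. On the concentric half ball it is affine, with $t$-gradient $g$. On the remaining shell, its $t$-gradient lies on the two segments joining $0$, $(g_1,0)$ and $g$.

The Hessian of (A1) is supported over this shell. It is the sum of a positive semidefinite matrix and a matrix acting only on $\omega$. Both are bounded by a constant $C_3$, because $g_j/\delta^2\le4N_0^2$.

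Define $\psi_\rho$ as $C_3\|\omega\|^2$ plus the sum of the functions (A1) over the levels $1,\dots,i_0$. The shells are disjoint, so $\psi_\rho$ is convex and its Hessian is bounded independently of $i_0$. The values and gradients contributed by level $i$ are $O(\delta_i)$, which is summable. The range of $\nabla_t\psi_\rho$ lies in finitely many segments. At the centres of the balls of level $i_0$, this gradient takes every value of the grid
$$N_0^{-2i_0}\{0,\dots,N_0^{2i_0}-1\}^2 .$$
Taking $i_0$ large proves the claim.

**Step 2: localization.** Let $\varphi$ be a smooth radial convex function on $\mathbb R^8$ which is constant on $B(0,1)$ and equals $\|v\|^2/2$ outside $B(0,2)$. Let $\vartheta$ be a smooth function which equals $1$ on $B(0,2)$ and has compact support in $B(0,3)$. For a small $\kappa\in(0,1)$, independent of $\rho$, the function $\varphi+\kappa\vartheta\psi_\rho$ is convex. Hence
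$$\beta_\rho(v)=\varphi(v)+\kappa\vartheta(v)\psi_\rho(v)-\|v\|^2/2$$
is smooth, is supported in $B(0,3)$, and satisfies $-I\preceq\nabla^2\beta_\rho\preceq CI$ uniformly in $\rho$.

**Step 3: the game.** Fix an integer $N_1>6/\kappa$. For $r>0$, colour the grid $\kappa r\mathbb Z^2\cap[0,1]^2$ with the colours $1,\dots,N_1^2$, according to the residues of the integer coordinates modulo $N_1$. To a grid point $t_c$ of colour $i$, associate the centre $v_c=(7ir\,e_1,t_c)$, where $e_1$ is a unit vector of $\mathbb R^6$. The balls $B(v_c,3r)$ are disjoint and lie in the region
$$4r\le\|\omega\|\le(7N_1^2+3)r .$$

Choose $r_l\downarrow0$ so fast that these regions are disjoint, and put $\rho_l=r_l^{\,l}$. For numbers $\varepsilon_l\in(0,\min\{1,\rho_l\})$ to be chosen below, define
$$\Psi(v)=\frac{\|v\|^2}2+\sum_l(1-\varepsilon_l)\sum_{v_c\text{ of scale }r_l}r_l^2\,\beta_{\rho_l}\Big(\frac{v-v_c}{r_l}\Big).$$

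The partial sums are convex, have uniformly bounded Hessians, and converge in $C^1$. Thus $\Psi$ is convex with a Lipschitz gradient. Its Hessian is positive definite in each ball $B(v_c,3r_l)$, and $\Psi=\|\cdot\|^2/2$ outside these balls. Hence $\Psi$ is affine on no segment, so it is strictly convex. Moreover, $\Psi-\|\cdot\|^2/2$ is bounded. It follows that $f=\Psi^*$ is finite, strongly convex and $C^1$. For the game $\theta^\nu=f$, we have
$$F=\nabla f,\qquad R=\nabla\Psi,\qquad AR(v)=\nabla_t\Psi(v),\qquad E_A\lambda=\lambda/2 .$$

If $v=v_c+r_l(\omega,t)$ with $\|(\omega,t)\|<1$, then
$$\nabla_t\Psi(v)=t_c+\varepsilon_lr_lt+(1-\varepsilon_l)\kappa r_l\nabla_t\psi_{\rho_l}(\omega,t).\tag{A2}$$
Let $Z_l$ be the union of the sets $\nabla_t\Psi(B(v_c,r_l))$ over the centres of scale $r_l$. By (A2), $Z_l$ lies within $C\varepsilon_l$ of a finite union of segments which does not depend on $\varepsilon_l$. Choose $\varepsilon_l$ so small that $\operatorname{vol}Z_l\le2^{-l}$. Almost every $b$ then belongs to only finitely many $Z_l$.

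**Step 4: failure of the error bound.** Fix such a $b\in(0,1)^2$, and let $a>2\cdot\mathbf1$. The point $\bar v=(0,b)$ satisfies $\nabla\Psi(\bar v)=\bar v$. Hence $\bar z=(\bar v,2(a-\bar v))$ is a strictly complementary KKT point.

For each $l$, choose a centre of scale $r_l$ with $b\in t_c+\kappa r_l[0,1]^2$. By Step 1 and (A2), there is $v_l$ such that
$$\|v_l-v_c\|\le r_l/2,\qquad\|\nabla_t\Psi(v_l)-b\|\le C\rho_l .$$
Put $\lambda_l=2(a-v_l)$ and $z_l=(\nabla\Psi(v_l),\lambda_l)$. Then $z_l\to\bar z$ and $\operatorname{dist}(0,\Phi_u(z_l))\le Cr_l^{\,l}$.

Suppose that $l$ is large and that a KKT point $(x,\lambda)$ satisfies $\|\lambda-\lambda_l\|<r_l$. Then $\lambda>0$, so $Ax=b$. The point $v=a-\lambda/2$ lies in $B(v_c,r_l)$ and satisfies $\nabla_t\Psi(v)=b$. This means that $b\in Z_l$, which is false for large $l$. Therefore $\operatorname{dist}(z_l,\Omega(u))\ge r_l$, and (1) fails at $\bar z$ for every $\gamma>0$. □
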